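# Diminishing returns before linear scaling: mini-batch SGD with momentum at high confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Belkin showed that their momentum method MaSS accelerates SGD on interpolating least squares, and that its speed grows linearly with the mini-batch size $m$ up to a critical value. Their guarantee holds in expectation. We determine how far it can be improved when accuracy $\epsilon$ must be reached with probability $1-\epsilon^p$.

We prove a lower bound for every method that combines stochastic gradients with preset coefficients, allowing any memory and any schedule of step sizes, momenta and batch sizes. A retuned MaSS attains it. For small $\epsilon$ and at least logarithmic $p$, the bounds agree up to an absolute constant at every batch size, on the data for which Liu and Belkin's linear scaling regime is longest.

The resulting law reverses the order of their regimes. Small batches give only a $\sqrt m$ speedup. Linear scaling starts near $m=p$, and from there up to their critical batch size, Markov's inequality is optimal up to the square root of a logarithm. A one-bit test that skips unsafe batches breaks the lower bound and restores linear scaling.

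## 1 Introduction

When a linear model interpolates its training data, SGD with a constant step size converges exponentially [13]. Liu and Belkin [11] proved that standard Nesterov momentum need not improve this rate, and that a compensated version does. Their method, MaSS, starts from $u_0=v_0=w_0$ and iterates

$$
\begin{aligned}
w_{t+1}&=u_t-\eta\,\tilde\nabla_m f(u_t),\\
v_{t+1}&=(1-\alpha)v_t+\alpha u_t-\delta\,\tilde\nabla_m f(u_t),\\
u_{t+1}&=(w_{t+1}+\alpha v_{t+1})/(1+\alpha).
\end{aligned}\tag{1}
$$

It reduces the expected squared error by a factor $\epsilon$ in $O(\sqrt{\kappa_m\tilde\kappa_m}\log(1/\epsilon))$ iterations, where $\kappa_m\asymp\kappa+\kappa_1/m$ and $\tilde\kappa_m\asymp1+\tilde\kappa/m$. (The condition numbers are defined in Section 2.) They derive three successive regimes of the batch size: linear scaling, diminishing returns and saturation. In the first regime, batching is free.

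We ask whether batching remains free when a single run must succeed with very high probability. For failure probability $\epsilon^p$, Markov's inequality multiplies the iteration count by $p+1$. One might expect a larger batch to reduce this overhead, since its gradient is better concentrated. We show that the opposite happens.

The optimal number of iterations is $\Theta(\tau\log(1/\epsilon))$, with $\tau$ as follows. The hypotheses are those of Corollary 1.

| Batch size | Optimal $\tau$ | Regime |
|---|---|---|
| $m\le p/\log\tilde\kappa$ | $\sqrt{p\kappa_1\tilde\kappa/m}$ | diminishing returns |
| $p/\log\tilde\kappa\le m\le p\tilde\kappa$ | $\dfrac{p\sqrt{\kappa_1\tilde\kappa}}{m\sqrt{\log(e+p\tilde\kappa/m)}}$ | nearly linear scaling |
| $m\ge p\tilde\kappa$ | $\sqrt\kappa$ | saturation |

On the same data, the bound in expectation is $\sqrt{\kappa_1\tilde\kappa}/m$ for all $m\le\tilde\kappa$. So the overhead grows with the batch size, as $\sqrt{pm}$, until it nearly reaches Markov's factor $p$.

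The cause is a *collision*: a batch may contain many copies of the same direction. A method with preset coefficients cannot notice this, and so cannot safely scale its step size with $m$.

Section 2 fixes the setting. Section 3 states the lower bound, and Section 4 gives the matching analysis of MaSS and the skipping rule. Section 5 derives the regimes. Full proofs are in the appendices.

### 1.1 Related Work

The rate $\sqrt{\kappa_1\tilde\kappa}$ is due to Jain et al. [8], and its mini-batch form to Liu and Belkin [11]. Woodworth and Srebro [18] and Garg and Dereziński [6] prove linear speedups for other momentum methods, in expectation. The closest batch-size lower bounds are those of Morwani et al. [14], following Kidambi et al. [9]. They concern the mean-square rate of heavy ball and accelerated SGD with constant parameters on Gaussian data. Yarotsky and Velikanov [19] study the expected loss of methods with several momentum vectors. Our bound covers all these update rules and concerns probabilities.

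Tail and moment bounds for stochastic iterations are often obtained from products of random matrices [7, 3]. Durmus et al. [4] show that, in fixed-step linear stochastic approximation, higher moments require smaller steps. Assran and Rabbat [2] show that Nesterov's method can diverge on finite sums. Galli, Parletta and Paudice [5] limit high-probability bounds for interpolating SGD using an event on which the iterates never move, and we use such an event for the easy term of our bound. These works do not determine the optimal dependence on the batch size at a given confidence, which is our subject.

Extrapolating a residual polynomial to the origin is the classical lower-bound technique [15]. Our hard datasets use a chain of randomly sampled links, an idea familiar from [10, 1], although for a different purpose. Our potential function adds one term to that of [8, 11]. The skipping rule compares $\eta$ with the stochastic Polyak step size [12].

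## 2 Notations and Preliminaries

Let $f(w)=\frac12\mathbb E(x^Tw-y)^2$, where $(x,y)$ is uniform on a finite dataset that can be interpolated. Let $H=\mathbb E\,xx^T$, and let $w^*$ be the interpolating solution closest to $w_0$. All errors lie in the range of $H$, and we work on that space. Batches are drawn independently with replacement. Thus $\tilde\nabla_mf(u)=\tilde H(u-w^*)$, where $\tilde H$ is the batch average of $xx^T$.

**Data.** The class $\mathcal C(L_1,L,\mu,\tilde\kappa)$ consists of the datasets with

$$
\mu I\preceq H\preceq LI,\qquad \|x\|^2\le L_1,\qquad \|x\|_{H^{-1}}^2\le\tilde\kappa\quad\text{for all data points }x.
$$

Put $\kappa=L/\mu$ and $\kappa_1=L_1/\mu$. We assume $L_1/\tilde\kappa\le L\le L_1$ and $\tilde\kappa\le\kappa_1$, which hold for the sharpest constants of any dataset. We also assume $\kappa_1\ge8$. The rank of $H$ equals $\mathbb E\|x\|^2_{H^{-1}}$, so it is at most $\tilde\kappa$.

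The class is *balanced* if $L=L_1/\tilde\kappa$. Both critical batch sizes of [11] then equal $\tilde\kappa$. Every class contains the balanced class with the same $L_1,\mu,\tilde\kappa$.

**Remark 1.** In [11], $L_1$ and $\tilde\kappa$ bound fourth moments. Our pointwise bounds imply those, so our lower bound also applies under their assumptions. Our upper bounds need the pointwise versions. The two agree for linearly independent data of equal norm, as in Gaussian kernel regression.

**Methods.** A *linear method* with $T$ iterations fixes batch sizes $m_1,\dots,m_T\ge1$ and computes

$$
u_t=w_0+\sum_{1\le s<t}b_{t,s}\,m_s\tilde\nabla_{m_s}f(u_s),\qquad t=1,\dots,T+1. \tag{2}
$$

Its output is $u_{T+1}$. The scalars $b_{t,s}$ may be random and may depend on the class and on the target accuracy and confidence. They do not depend on the dataset or the batches. SGD, heavy ball, Nesterov's method and MaSS are linear methods, with any schedules, averaging or preset restarts. We write $M=\sum_tm_t$ and call $m=M/T$ the average batch size.

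A method *succeeds at level* $(\epsilon,p)$ if, for every dataset in the class and every $w_0$, its output $\hat w$ satisfies

$$
\Pr\big(\|\hat w-w^*\|^2>\epsilon\|w_0-w^*\|^2\big)\le\epsilon^p .
$$

Throughout, $\ell=\log(1/\epsilon)$, $\Lambda=p\ell$ and $p\ge\log\kappa_1$.

**Condition numbers at confidence $p$.** Define

$$
\nu(m)=\min\Big\{m,\ \frac{p}{\log\big(e+pL_1/(mL)\big)}\Big\},\qquad
\kappa_{m,p}=\kappa+\frac{\nu(m)}m\kappa_1,\qquad
\tilde\kappa_{m,p}=1+\frac{p\tilde\kappa}m, \tag{3}
$$

and

$$
\tau(m,p)=\max\Big\{\sqrt{\kappa_{m,p}\tilde\kappa_{m,p}},\ \tilde\kappa_{m,p}\Big\}. \tag{4}
$$

In a balanced class with $m\le p\tilde\kappa$, the number $\nu(m)$ is roughly the largest collision, for a point of frequency $1/\tilde\kappa$, that has probability at least $e^{-p}$.

## 3 Failure of Linear Scaling for Linear Methods

**Theorem 1 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Consider a balanced class with $\kappa_1\ge32\tilde\kappa$ and $\tilde\kappa\ge C_0\log\kappa_1$. Suppose $p\ge\log\kappa_1$ and $\ell\ge C_0\log^2(\kappa_1\Lambda)$. Every linear method with average batch size $m$ that succeeds at level $(\epsilon,p)$ has*

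$$
T\ge c_0\,\tau(m,p)\log(1/\epsilon).
$$

The proof is in Appendix A. The hard datasets have dimension $O(\log\kappa_1)$.

To see the mechanism, consider a stretch of about $\tilde\kappa\Lambda$ samples. With probability at least $\epsilon^p$, a given direction can be absent from the stretch except for $\ell$ collisions of size about $\nu(m)$. The method must survive every such pattern. This forces its response over the stretch to be close to a polynomial of degree $O(\ell)$ in the curvature, on an interval of relative length $\nu(m)/p$. Chebyshev's inequality then limits the progress per stretch.

The difficulty is that a general method could amplify an error in one stretch and remove it later. We prevent this with rare data points that pass the error from one coordinate to the next. They splice responses at different curvatures into a single coordinate of the output. A doubling argument then combines all stretches using only logarithmically many splices.

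**Remark 2.** Theorem 1 assumes nothing about the error on the failure event. It therefore also bounds the time needed to bring the $2p$-th moment of the relative error below $\epsilon^{2p}$.

## 4 MaSS at High Confidence

The lower bound is attained with a constant batch size and constant hyper-parameters. With $c=10^{-3}$ and $\tau=\tau(m,p)$, set

$$
\eta=\frac{c\,\tilde\kappa_{m,p}}{\mu\tau^2},\qquad \alpha=\frac{c}{6\tau},\qquad \delta=\frac{c}{\mu\tau}. \tag{5}
$$

**Theorem 2 (Matching upper bound).** *For every class, every batch size $m$ and every $p\ge\log\kappa_1$, MaSS with the parameters (5) satisfies*

$$
\big(\mathbb E\|w_t-w^*\|^{2p}\big)^{1/p}\le3e^{-\alpha t/4}\,\|w_0-w^*\|^2. \tag{6}
$$

*In particular, for $\epsilon\le1/2$ it succeeds at level $(\epsilon,p)$ after $O(\tau(m,p)\log(1/\epsilon))$ iterations.*

*Proof sketch.* We add $\|w-w^*-(\eta/\delta)(v-w^*)\|^2$ to the usual potential. The gradient step leaves this term unchanged, and the term limits the growth of the potential while a direction goes unsampled. On batches without large collisions, the exponential moment of the increment factorizes over the samples. The remaining batches are controlled by a matrix Chernoff bound. See Appendix B.

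**Skipping unsafe batches.** Let $\tilde f(u)$ be the loss on the current batch. *Guarded MaSS* is (1) with the stochastic gradient replaced by zero whenever

$$
\eta\,\|\tilde\nabla_mf(u_t)\|^2>\tilde f(u_t).
$$

**Theorem 3 (One bit of adaptivity).** *Theorem 2 holds for guarded MaSS with $\nu(m)$ replaced by $\min\{m,\log\kappa_1\}$ in (3)–(5).*

## 5 Diminishing Returns and the Linear Scaling Rule

**Corollary 1.** *Under the hypotheses of Theorem 1, the least number of iterations with which a linear method of batch size $m$ succeeds at level $(\epsilon,p)$ is $\Theta(\tau(m,p)\log(1/\epsilon))$. No schedule with average batch size $m$ does better. If also $p\le\kappa$, then $\tau(m,p)$ has the order given in the table of Section 1.*

*Proof.* The first two claims are Theorems 1 and 2. Since $p\ge\log\kappa_1\ge2$, we have $\nu(m)\ge1/2$. So $p\le\kappa$ gives $\kappa_{m,p}\ge\tilde\kappa_{m,p}/2$, and hence $\tau\asymp\sqrt{\kappa_{m,p}\tilde\kappa_{m,p}}$. This is of order $\sqrt\kappa$ for $m\ge p\tilde\kappa$, and of order $\sqrt{\kappa_1\tilde\kappa\,p\,\nu(m)}/m$ for $m\le p\tilde\kappa$.

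Put $y=p/m$. Then $\log(e+y\tilde\kappa)$ is $O(y)$ for $y\ge\log\tilde\kappa$, and is at least $y$ otherwise. This determines which term of $\nu(m)$ is active. ∎

**Diminishing returns: $m\le p/\log\tilde\kappa$.** In (5), $\eta$ stays constant while $\alpha$ and $\delta$ grow as $\sqrt m$. The total number of samples grows as $\sqrt m$, so no linear method obeys a linear scaling rule. This regime is also tight for unbalanced classes, because $\kappa_{m,p}\le2\kappa_1$ always holds.

**Nearly linear scaling: $p/\log\tilde\kappa\le m\le p\tilde\kappa$.** For $m\le\tilde\kappa$, the theorem of [11] and Markov's inequality give $O(p\ell\sqrt{\kappa_1\tilde\kappa}/m)$ iterations. The best possible improvement by a linear method is a factor of order $\sqrt{\log(e+p\tilde\kappa/m)}$.

**Saturation: $m\ge p\tilde\kappa$.** The full-gradient rate is reached at a batch size $p$ times larger than in [11].

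In contrast, for all $m\le\tilde\kappa$ and $p\le\kappa$, guarded MaSS needs only $O(\ell\sqrt{p\kappa_1\tilde\kappa\log\kappa_1}/m)$ iterations. At $m=\tilde\kappa$ it beats every linear method by a factor of order $\sqrt{p/(\log p\,\log\kappa_1)}$. So the restriction to preset coefficients in Theorem 1 is necessary.

We do not determine the optimal rate for moderate accuracies $\ell\ll\log^2\kappa_1$, for $p<\log\kappa_1$, or for large batches in unbalanced classes.

## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
2. M. Assran, M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. arXiv:2002.12414.
3. R. Bollapragada, T. Chen, R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553.
4. A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman, H.-T. Wai. Tight high probability bounds for linear stochastic approximation with fixed stepsize. arXiv:2106.01257.
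5. L. Galli, D. A. Parletta, A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562.
6. S. Garg, M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609.
7. D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. *Found. Comput. Math.*, 2022.
8. P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT 2018.
9. R. Kidambi, P. Netrapalli, P. Jain, S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. ICLR 2018.
10. Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. arXiv:1305.1922.
11. C. Liu, M. Belkin. Accelerating SGD with momentum for over-parameterized learning. arXiv:1810.13395.
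12. N. Loizou, S. Vaswani, I. Laradji, S. Lacoste-Julien. Stochastic Polyak step-size for SGD. AISTATS 2021.
13. S. Ma, R. Bassily, M. Belkin. The power of interpolation. ICML 2018.
14. D. Morwani, A. Meterez, P. Nair, S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
15. A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
16. T. Rivlin. *Chebyshev Polynomials.* Wiley, 1990.
17. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
18. B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. arXiv:2106.02720.
19. D. Yarotsky, M. Velikanov. SGD with memory: fundamental properties and stochastic acceleration. arXiv:2410.04228.

## Appendix A. Proof of Theorem 1

For a polynomial $q$ on an interval $[a,a']$, let $\|q\|$ be its maximum norm, and let $E_d(q)$ be its distance to the polynomials of degree at most $d$. We use two standard consequences of the inequalities of A. Markov and Chebyshev [16].

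- **(P1)** If $\deg q\le T$, then $\|q\|$ is at most twice the maximum of $|q|$ on the grid of $2T^2+1$ equally spaced points.
- **(P2)** If $\deg q\le d$ and $0<4a\le a'$, then $|q(0)|\le e^{3d\sqrt{a/a'}}\|q\|$.

### A.1 Reductions and hard datasets

Suppose first that $m\ge p\tilde\kappa$, so that $\tau\le2\sqrt\kappa$. We may assume $T\le\sqrt\kappa\,\ell$. On the one-point dataset $x=\sqrt\lambda$ with $\lambda\in[\mu,L]$, the relative error of the output is a polynomial $P(\lambda)$ of degree at most $T$, with $P(0)=1$. By (P1) and a union bound, some realization of the coefficients has $\|P\|\le2e^{-\ell/2}$. Then (P2) gives $3T/\sqrt\kappa\ge\ell/2-\log2$, as required.

From now on $m\le p\tilde\kappa$ and $\nu=\nu(m)$. Then $\tilde\kappa_{m,p}\le2p\tilde\kappa/m$ and $\kappa_{m,p}\le3\kappa_1\nu/m$. It suffices to prove, up to absolute constants,

$$
M\gtrsim\tilde\kappa\Lambda\qquad\text{and}\qquad M\gtrsim\Lambda\sqrt{\kappa_1\tilde\kappa\,\nu/p}. \tag{7}
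$$

Since $\nu\le p$, we may assume $M\le\kappa_1\Lambda$. Rescale the data so that $L_1=8$, and put

$$
n=\lfloor\tilde\kappa/2\rfloor,\qquad \lambda_0=\tilde\kappa\mu=8\tilde\kappa/\kappa_1\le\tfrac14,\qquad J=\lceil10\log\kappa_1\rceil\le n,\qquad \pi=\frac1{2nM}.
$$

Call a quantity *moderate* if it is at most $(\kappa_1\Lambda)^{O(J)}$, with an absolute implied constant. For $C_0$ large enough, each moderate quantity below is at most $e^{\ell/100}$.

For $\lambda_1,\dots,\lambda_J\in[\lambda_0,1]$, define a distribution on $\mathbb R^J$ as follows.

- With probability $\pi$, draw a uniformly random *link* $\sqrt{\lambda_0/2}\,(e_j+e_{j+1})$, with $1\le j<J$.
- Otherwise, draw each $\sqrt{\lambda_j}\,e_j$ with probability $1/n$, and $0$ with the remaining probability.

The probabilities are rational, so this is a finite dataset with repeated points. We choose the labels so that $w_0-w^*=e_1$. We have

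$$
\mu I\preceq\frac{\operatorname{diag}(\lambda_j)}{2n}\preceq H\preceq\frac2nI\preceq LI .
$$

Hence $\|x\|^2_{H^{-1}}\le\tilde\kappa$ for every point, and the dataset belongs to the class.

With probability $(1-\pi)^M(1-1/n)^M\ge\frac12e^{-2M/n}$, no link and no multiple $\sqrt{\lambda_1}e_1$ is drawn. All gradients then vanish and the method fails. This probability must be at most $e^{-\Lambda}$, which proves the first part of (7).

Let $R=\nu/(100p)$. If $R\le36\lambda_0$, the second part of (7) follows from the first. So assume $R>36\lambda_0$. All polynomial norms below are taken on $I=[\lambda_0,R]\subset[\lambda_0,1]$.

### A.2 Splicing

Set $b_{t,0}=1$. For $0\le s<t\le T+1$ and $h\in\mathbb R^T$, define

$$
Q_{t,s}(h)=\sum_{j\ge0}\ \sum_{s=r_0<r_1<\dots<r_{j+1}=t}\ \prod_{i=0}^{j}b_{r_{i+1},r_i}\prod_{i=1}^{j}h_{r_i}.
$$

We call $(s,t)$ a *piece*. The polynomial $Q_{t,s}$ is multilinear in the variables $h_r$ of its *interior* $s<r<t$. A *partition* is a sequence $0=t_0<\dots<t_k=T+1$ with $k\le J$. Its pieces are $(t_{j-1},t_j)$.

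Let $N_r\sim\operatorname{Bin}(m_r,1/n)$ be independent of each other and of $b$. Put $q_{t,s}(\lambda)=Q_{t,s}(\lambda N)$.

**Lemma 1.** *For every partition and all $\lambda_1,\dots,\lambda_k\in[\lambda_0,1]$,*

$$
\Pr\Big(\prod_{j=1}^k|q_{t_j,t_{j-1}}(\lambda_j)|>e^{-0.49\ell}\Big)\le e^{-0.99\Lambda}.
$$

*Proof.* Use the dataset above, with $\lambda_j=1$ for $j>k$. Let $\mathcal E$ be the event that, for each $j<k$, the first sample of batch $t_j$ is the $j$-th link, and that no other sample is a link. Then $\Pr(\mathcal E)\ge\frac12(\pi/J)^J$, so $1/\Pr(\mathcal E)$ is moderate.

For $t_{j-1}<r<t_j$, let $N_r$ count the copies of $\sqrt{\lambda_j}e_j$ in batch $r$. Given $\mathcal E$, these counts have the stated joint law and are independent of $b$.

Let $G_r$ be the sum of $xx^T$ over batch $r$. Unrolling (2) gives

$$
u_{T+1}-w^*=\sum_{i\ge0}\ \sum_{0<r_1<\dots<r_i\le T}b_{T+1,r_i}\cdots b_{r_1,0}\;G_{r_i}\cdots G_{r_1}e_1,
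$$

where the term $i=0$ is $e_1$. On $\mathcal E$, the only off-diagonal entries occur in the matrices $G_{t_j}$. They lie in positions $(j,j+1)$ and $(j+1,j)$ and equal $\lambda_0/2$.

A term can reach coordinate $k$ only by moving up at each of the times $t_1,\dots,t_{k-1}$. Between $t_{j-1}$ and $t_j$ it stays in coordinate $j$. Therefore coordinate $k$ of the error is exactly

$$
(\lambda_0/2)^{k-1}\prod_{j=1}^kq_{t_j,t_{j-1}}(\lambda_j).
$$

Given $\mathcal E$, its absolute value exceeds $e^{-\ell/2}$ with probability at most $e^{-\Lambda}/\Pr(\mathcal E)$. Since $(2/\lambda_0)^J$ is moderate, the claim follows. ∎

### A.3 Collisions

Give iteration $r$ a collision size and a weight:

$$
\nu_r=\max\{1,\lfloor\nu(m_r)/10\rfloor\},\qquad \omega_r=m_r+\nu\,m_r/\nu_r .
$$

Then $\nu(m_r)/20\le\nu_r\le m_r$. By concavity of $x\mapsto x\log(e+p\tilde\kappa/x)$,

$$
\sum_r\omega_r\le M+20\nu\Big(T+\frac Mp\log\Big(e+\frac{p\tilde\kappa}m\Big)\Big)\le41M. \tag{8}
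$$

The weight of a piece is the sum of $\omega_r$ over its interior. A piece is *short* if its weight is at most $n\Lambda/10$.

An integer vector $h$ on the interior of a short piece is a *pattern* if

$$
0\le h_r\le\nu_r\quad\text{for all }r,\qquad\text{and}\qquad\sum_{r:\,h_r\ge2}h_r/\nu_r\le\ell .
$$

It is *supported* if $N_r\ge1$ whenever $h_r\ge1$. Let $B_{t,s}$ be the maximum of $|Q_{t,s}(h)|$ over supported patterns.

**Lemma 2.** *There is a realization of $(b,N)$ with the following properties.*

1. *$\|q_{T+1,0}\|\le e^{-0.48\ell}$.*
2. *For every partition whose $i$-th piece is short, $B_{t_i,t_{i-1}}\prod_{j\ne i}\|q_{t_j,t_{j-1}}\|\le e^{-0.48\ell}$.*
3. *For every short piece, $\sum_{s<r<t}N_r/\nu_r\le\Lambda/\nu$.*

*Proof.* Fix a short piece and a pattern $h$. For $h_r\ge1$,

$$
\Pr(N_r=h_r)\ge\Big(\frac{m_r}{nh_r}\Big)^{h_r}(1-1/n)^{m_r}.
$$

The product of the factors $(1-1/n)^{m_r}$ over the whole interior is at least $e^{-\Lambda/5}$. If $h_r=1$, the first factor is $m_r/n\ge\Pr(N_r\ge1)$. If $h_r\ge2$, then $h_r\le\nu_r\le\nu(m_r)/10\le p$, and so

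$$
h_r\log\frac{nh_r}{m_r}\le h_r\log\Big(e+\frac{p\tilde\kappa}{m_r}\Big)\le\frac p{10}\cdot\frac{h_r}{\nu_r}.
$$

The right-hand sides sum to at most $\Lambda/10$. Consequently

$$
\Pr(h\text{ is supported})\le e^{0.3\Lambda}\Pr(N=h\text{ on the interior}). \tag{9}
$$

Now fix a partition whose $i$-th piece is short, and grid points $\lambda_j\in I$ for $j\ne i$. Condition on $b$ and on the counts outside the interior of that piece. Call a pattern $h$ bad if

$$
|Q_{t_i,t_{i-1}}(h)|\prod_{j\ne i}|q_{t_j,t_{j-1}}(\lambda_j)|>e^{-0.49\ell}.
$$

Sum (9) over the bad patterns, remove the conditioning, and apply Lemma 1 with $\lambda_i=1$. A supported bad pattern exists with probability at most $e^{-0.69\Lambda}$.

The number of choices of partition, index and grid points is moderate, and so is $2^J$. By (P1), property 2 fails with probability less than $1/4$. The same holds for property 1, by Lemma 1 with $k=1$.

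For a short piece,

$$
\mathbb E\exp\Big(\sum_rN_r/\nu_r\Big)\le\exp\Big(2\sum_r\frac{m_r}{n\nu_r}\Big)\le e^{\Lambda/(5\nu)}.
$$

So property 3 fails for that piece with probability at most $e^{-0.8\Lambda/\nu}\le e^{-0.8\ell}$. A union bound over the at most $(T+2)^2$ pieces completes the proof. ∎

Fix this realization for the rest of the proof.

**Lemma 3.** *For every short piece and every integer $k\ge0$,*

$$
E_k(q_{t,s})\le3e^{0.08\ell}\,2^{-k}B_{t,s}.
$$

*Proof.* Write $Q_{t,s}(h)=\sum_Sc_S\prod_{r\in S}h_r$ and $q_{t,s}(\lambda)=\sum_ja_j\lambda^j$. Only sets $S$ on which $N_r\ge1$ contribute to $q_{t,s}$. For such a set of size $j\ge1$, define

$$
h_r=\max\{1,\lfloor\nu_r\min(1,\ell/j)\rfloor\}\ \ge\ \frac{\nu_r}{2\max(1,j/\ell)},\qquad r\in S .
$$

The restriction of $h$ to any subset of $S$, extended by zero, is a supported pattern. Inclusion–exclusion therefore gives $|c_S|\prod_{r\in S}h_r\le2^jB_{t,s}$. By property 3,

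$$
|a_j|\le B_{t,s}\big(4\max(1,j/\ell)\big)^j\sum_{|S|=j}\prod_{r\in S}\frac{N_r}{\nu_r}\le B_{t,s}\frac{\big(4\max(1,j/\ell)\,\Lambda/\nu\big)^j}{j!}.
$$

Also $|a_0|\le B_{t,s}$, since zero is a supported pattern. As $8R\Lambda/\nu=0.08\ell$ and $j^j/j!\le e^j$,

$$
\sum_j|a_j|(2R)^j\le B_{t,s}\Big(e^{0.08\ell}+\sum_{j\ge0}(0.08e)^j\Big)\le3e^{0.08\ell}B_{t,s}.
$$

Truncating $q_{t,s}$ after degree $k$ proves the claim. ∎

### A.4 Doubling

Let $K\ge0$ be the least integer with $2^Kn\Lambda/10\ge41M$. Then $2^K\le820\kappa_1$, so $2K+1\le J$. Put $P=q_{T+1,0}$, and note that $P(0)=b_{T+1,0}=1$.

**Lemma 4.** *For every integer $k\ge0$,*

$$
E_{2^K(k+2)}(P)\le e^{-\ell/3}\,2^{-k}.
$$

*Proof.* Put $d_i=2^i(k+2)-2$, so that $d_0=k$ and $d_{i+1}=2d_i+2$. For $0\le i\le K$, consider the partitions with at most $1+2(K-i)$ pieces, one of which is marked and has weight at most $2^in\Lambda/10$. Let $V_i$ be the largest value of

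$$
E_{d_i}(q_{\rm marked})\prod_{\text{other pieces}}\|q\|,
$$

or zero if there is no such partition. By (8), $V_K=E_{d_K}(P)$. By Lemmas 2 and 3, $V_0\le3e^{-0.4\ell}2^{-k}$. We claim that

$$
V_{i+1}\le3M^2(T+2)^2\,V_i. \tag{10}
$$

Take a marked piece $(s,t)$ at level $i+1$, and let $W=2^in\Lambda/10$. Let $\sigma\in[s,t-1]$ be the largest index with $\sum_{s<r<\sigma}\omega_r\le W$. Every piece $(s,s')$ with $s'\le\sigma$ has weight at most $W$. By maximality of $\sigma$, so does every piece $(t',t)$ with $t'>\sigma$.

In the definition of $q_{t,s}(\lambda)$, write $\lambda N_r=\lambda_0N_r+(\lambda-\lambda_0)N_r$. Group the terms by the set of times at which the second summand is chosen. This shows that $q_{t,s}(\lambda)$ is the same sum over chains, with $b_{t',s'}$ replaced by $q_{t',s'}(\lambda_0)$ and $h_r$ by $(\lambda-\lambda_0)N_r$. Each chain has exactly one step $(s',t')$ with $s'\le\sigma<t'$. Hence

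$$
q_{t,s}(\lambda)=\sum_{s\le s'\le\sigma<t'\le t}\phi_{s'}(\lambda)\;q_{t',s'}(\lambda_0)\;\psi_{t'}(\lambda),
$$

where $\phi_s=\psi_t=1$, and otherwise

$$
\phi_{s'}=(\lambda-\lambda_0)N_{s'}\,q_{s',s}(\lambda),\qquad \psi_{t'}=(\lambda-\lambda_0)N_{t'}\,q_{t,t'}(\lambda).
$$

A best approximant of $f$ has norm at most $2\|f\|$. It follows that $E_{2d}(fg)\le E_d(f)\|g\|+2\|f\|E_d(g)$. For $s<s'$ and $t'<t$, the corresponding summand therefore has $E_{d_{i+1}}$ at most

$$
M^2\,\|q_{t',s'}\|\Big(E_{d_i}(q_{s',s})\,\|q_{t,t'}\|+2\,\|q_{s',s}\|\,E_{d_i}(q_{t,t'})\Big).
$$

Multiply by the norms of the unmarked pieces. Both resulting products come from a partition with two more pieces and a marked piece of weight at most $W$. Their total is thus at most $3M^2V_i$.

If exactly one of $s'=s$ and $t'=t$ holds, the same argument gives $MV_i$. If both hold, the summand is constant and contributes nothing. Summing over $(s',t')$ proves (10). Finally, $3(3M^2(T+2)^2)^K$ is moderate, which gives the lemma. ∎

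**Proof of Theorem 1.** Let $P_k$ be a best approximant of $P$ of degree at most $2^K(k+2)$, and let $P_{-1}=0$. Lemma 4 and property 1 give $\|P_k-P_{k-1}\|\le3e^{-\ell/3}2^{-k}$. Also $P_k=P$ for large $k$.

If $2^K\sqrt{\lambda_0/R}\le1/6$, then (P2) yields

$$
1=|P(0)|\le3e^{-\ell/3}\sum_{k\ge0}e^{(k+2)/2}2^{-k}\le50e^{-\ell/3},
$$

which is false. Thus $2^K>\frac16\sqrt{R/\lambda_0}>1$. By minimality of $K$,

$$
M\ge\frac{n\Lambda}{820}\,2^K\gtrsim\tilde\kappa\Lambda\sqrt{\frac{\nu\kappa_1}{p\tilde\kappa}} .
$$

This is the second part of (7). ∎

## Appendix B. Proofs of Theorems 2 and 3

Translate so that $w^*=0$. We use the matrix Laplace transform bound [17, Lemmas 3.4 and 5.8]. Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$, with $\|\mathbb EZ\|\le a$. Then for $s>0$,

$$
\mathbb Ee^{s\|Z\|}\le d\exp\Big(a\,\frac{e^{sR}-1}R\Big). \tag{11}
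$$

Here $d\le\tilde\kappa\le\kappa_1\le e^p$. The parameters (5) satisfy

$$
\theta:=\frac\eta\delta\le1,\qquad \alpha=\frac{\mu\delta}6,\qquad \frac{\mu\delta^2}\eta=\frac c{\tilde\kappa_{m,p}},\qquad \eta\le\frac c{L+L_1\nu(m)/m}.
$$

Put $\beta=\alpha/(1-\alpha/2)$, $\gamma=2+2\theta+\theta^2$ and $A=\beta\gamma/\delta$. Since $\beta\le1.2\alpha$ and $\gamma\le5$, we have $A\le\mu$. The potential is

$$
\Phi(w,v)=\|w\|^2+\|w-\theta v\|^2+A\|v\|^2_{H^{-1}} .
$$

An iteration first maps $(w,v)$ to

$$
(u,z)=\Big(\frac{w+\alpha v}{1+\alpha},\ \frac{v+\alpha w}{1+\alpha}\Big),
$$

and then to $(u-\eta g,\ z-\delta g)$, where $g=\tilde Hu$. Let $\Phi$, $\Psi$ and $\Phi'$ be the potentials of these three states. We condition on the past and normalize $\Phi=1$. (If $\Phi=0$, the state remains zero.)

**Lemma 5.** *We have $\Psi\le2$ and $\Psi\le1-\alpha/2+\Delta$, where*

$$
\Delta:=2A\delta\langle u,z\rangle-\beta\theta\|z\|^2\le10c/\tilde\kappa_{m,p}.
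$$

*Proof.* With $\bar\alpha=\alpha/(1-\alpha)$, we have $w=u-\bar\alpha(z-u)$ and $v=z+\bar\alpha(z-u)$. Convexity of the potential at $(u,z)$ gives

$$
\Phi\ge\Psi+2\bar\alpha\big\langle AH^{-1}z-(2+\theta)u+\theta(1+\theta)z,\ z-u\big\rangle .
$$

Using $2A\langle z,H^{-1}u\rangle\le A\|z\|^2_{H^{-1}}+\|u\|^2$, we obtain

$$
\Phi\ge\Psi+\bar\alpha\big(D-2\gamma\langle u,z\rangle\big),\qquad D=3\|u\|^2+2\theta\|z\|^2+A\|z\|^2_{H^{-1}} .
$$

Since $D\ge\Psi$ and $D\ge2\theta\|z\|^2$, we have $D\ge\Psi/2+\theta\|z\|^2$. Dividing by $1+\bar\alpha/2$ gives $\Psi\le1-\beta/2+\Delta$, and $\beta\ge\alpha$.

Completing the square in $z$ gives

$$
\Delta\le\frac{\beta\gamma^2}\theta\|u\|^2\le\frac{30\alpha\delta}\eta\|u\|^2\le\frac{5c}{\tilde\kappa_{m,p}}\Psi .
$$

This implies first that $\Psi\le2$, and then the bound on $\Delta$. ∎

**Lemma 6.** *Let $X,Y$ be random variables with $X^2\le\tilde\kappa\,\mathbb EX^2$ and $Y^2\le\tilde\kappa\,\mathbb EY^2\le1/6$ almost surely. Then*

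$$
\mathbb Ee^{-XY-X^2}\le1-\min\{\mathbb E[XY],\ 1/(6\tilde\kappa)\}.
$$

*Proof.* Let $\sigma=\tilde\kappa\,\mathbb EX^2$. If $\sigma\le1$, then $|X|\le1$ and $e^{-XY}\ge1/2$. Therefore

$$
e^{-XY-X^2}\le e^{-XY}(1-X^2/2)\le1-XY+X^2Y^2-X^2/4\le1-XY .
$$

If $\sigma>1$, then $\min(X^2,1)\ge X^2/\sigma$, and

$$
e^{-XY-X^2}\le e^{Y^2/2}e^{-X^2/2}\le e^{-X^2/2}+e^{Y^2/2}-1\le1-\frac{X^2}{3\sigma}+Y^2 .
$$

The right side has expectation at most $1-1/(6\tilde\kappa)$. ∎

**Proof of Theorem 2.** Let $S=u^T\tilde Hu$. The gradient step preserves $u-\theta z$, so

$$
\Phi'=\Psi-2\eta S-2A\delta\langle H^{-1}z,g\rangle+G,\qquad G=\eta^2\|g\|^2+A\delta^2\|g\|^2_{H^{-1}} .
$$

Define

$$
\Xi_1=\eta\|\tilde H\|,\qquad \Xi_2=\frac c{\tilde\kappa_{m,p}}\|H^{-1/2}\tilde HH^{-1/2}\|,\qquad \Xi=\max(\Xi_1,\Xi_2).
$$

Then $G\le(\Xi_1+\Xi_2)\,\eta S$ and $\eta S\le\Xi_1\Psi$.

*Batches with $\Xi\le1/2$.* Here $G\le\eta S$. Put $q=p/m$, and for the $i$-th sample define

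$$
X_i=\sqrt{q\eta}\;x_i^Tu,\qquad Y_i=2A\delta\sqrt{q/\eta}\;x_i^TH^{-1}z .
$$

By Lemma 5 and $y\le e^{y-1}$,

$$
(\Phi')^p\le\exp\Big(-\frac{p\alpha}2+p\Delta-\sum_{i=1}^m(X_iY_i+X_i^2)\Big). \tag{12}
$$

The leverage bound gives $(x^T\xi)^2\le\tilde\kappa\,\mathbb E(x^T\xi)^2$ for every vector $\xi$. Since $q/\tilde\kappa_{m,p}\le1/\tilde\kappa$ and $A\|z\|^2_{H^{-1}}\le2$, we also have

$$
\mathbb EY_i^2\le\frac{8c}{\tilde\kappa},\qquad q\Delta\le\frac{10c}{\tilde\kappa},\qquad q\Delta\le\mathbb E[X_iY_i].
$$

Lemma 6 gives $\mathbb Ee^{-X_iY_i-X_i^2}\le1-q\Delta\le e^{-q\Delta}$. By independence, the right side of (12), averaged over all batches, is at most $e^{-p\alpha/2}$.

*Batches with $\Xi>1/2$.* The square root of the potential is a norm, and $G$ is the potential of $(\eta g,\delta g)$. Hence

$$
\sqrt{\Phi'}\le\sqrt\Psi+\sqrt G\le\sqrt2\,(1+\sqrt2\,\Xi)\le5\,\Xi\le e^{3\Xi}.
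$$

These batches therefore contribute at most

$$
\sum_{j=1,2}\mathbb E\big[e^{6p\Xi_j}\mathbf 1\{\Xi_j>1/2\}\big].
$$

We show that each summand is at most $e^{-10p}$. A summand is at most $e^{-12p}\,\mathbb Ee^{30p\Xi_j}$, so it suffices to show that the exponent in (11) is at most $p$ when $s=30p$.

- For $\Xi_2$, take $R=c/p$ and $a=c$. The exponent is at most $60cp\le p$.
- For $\Xi_1$, if $\nu(m)=m$, then $\Xi_1\le c$ always and the summand is zero. Otherwise let $y=pL_1/(mL)$. We may take $R=c\log(e+y)/p$ and $a=c\min\{1,\log(e+y)/y\}$. The exponent is at most
$$
a\,s\,e^{sR}\le30cp\,\sqrt{e+y}\,\min\{1,\log(e+y)/y\}\le90cp\le p .
$$

*Conclusion.* Adding the two contributions gives

$$
\mathbb E(\Phi')^p\le e^{-p\alpha/2}+2e^{-10p}\le e^{-p\alpha/2}(1+3\kappa_1^{-9}). \tag{13}
$$

Since $\tau\le2p\kappa_1$ and $\kappa_1\ge8$, we have $p\alpha/4\ge c/(48\kappa_1)\ge3\kappa_1^{-9}$. So $\mathbb E(\Phi')^p\le e^{-p\alpha/4}$.

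Iterate this bound and use $\|w\|^2\le\Phi(w,v)$ and $\Phi(w_0,w_0)\le3\|w_0\|^2$. This proves (6). By Markov's inequality, the failure probability is at most $\epsilon^p$ once $t\ge4(2\ell+\log3)/\alpha$. ∎

**Proof of Theorem 3.** The batch loss is $S/2$. An accepted batch satisfies $\eta\|g\|^2\le S/2$. Since $S\le\|u\|\|g\|$, it also satisfies $\eta S\le\|u\|^2/2$. For accepted batches, the argument above therefore applies with $\Xi_1$ replaced by $1/2$. They contribute at most $e^{-p\alpha/2}+e^{-10p}$.

A batch is skipped only if $\Xi_1>1/2$. This is impossible when $m\le\log\kappa_1$, because then $\Xi_1\le c$. Otherwise apply (11) with $a=c$, $R=\eta L_1/m$ and $s=1/R$. Since $L\ge L_1/\tilde\kappa$, we have $1/R\ge(m/\tilde\kappa+\log\kappa_1)/c$, and thus

$$
\Pr(\Xi_1>1/2)\le d\,e^{-1/(4R)}\le\kappa_1^{-9}e^{-m/\tilde\kappa}.
$$

On a skipped batch, Lemma 5 gives $(\Phi')^p=\Psi^p\le e^{-p\alpha/2+m/\tilde\kappa}$. Skipped batches therefore contribute at most $e^{-p\alpha/2}\kappa_1^{-9}$. The final bound in (13) still holds, and the proof concludes as before. ∎
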